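# Near Neighbor Search for Kullback-Leibler Divergence Between Multivariate Gaussian Distributions: The Relaxed Triangle Inequality Is the Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A triangle inequality is the usual starting point for searching a large collection without scanning it. Xiao et al. recently found the sharp relaxed triangle inequality for the Kullback-Leibler (KL) divergence between Gaussians: two steps of size $r$ can produce a divergence of order $r+r^2$, and no more. We show that this quantity is the threshold for similarity search. Suppose we are given $N$ Gaussians of any dimension, with arbitrary means and covariances, and a query within divergence $r$ of one of them. For every $\rho>0$, our data structure returns a Gaussian within divergence $O_\rho(r+r^2)$ in time $N^\rho e^{O_\rho(1+r^2)}$, up to factors polynomial in the dimension and $\log N$. Under the Strong Exponential Time Hypothesis, both exponents $2$ are optimal. An additive error $o(r+r^2)$ forces an almost linear scan. So does every error polynomial in $r$ once $r$ is slightly larger than $\sqrt{\log N}$.

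## I. Introduction

Many systems store objects as Gaussian distributions and compare them by KL divergence. Examples include word embeddings [3], music retrieval [4] and mixture reduction [5]. For $n$-dimensional Gaussians $\mathcal N_i=\mathcal N(\mu_i,\Sigma_i)$,

$$
\mathrm{KL}(\mathcal N_1\|\mathcal N_2)=\tfrac12\Big(\operatorname{Tr}(\Sigma_2^{-1}\Sigma_1)-n-\log\det(\Sigma_2^{-1}\Sigma_1)+(\mu_1-\mu_2)^\top\Sigma_2^{-1}(\mu_1-\mu_2)\Big).
$$

This divergence is not a metric, so the guarantees of metric search do not apply to it.

Improving on Zhang et al. [2], Xiao et al. [1] recently determined how far the triangle inequality fails. If $\mathrm{KL}(\mathcal N_1\|\mathcal N_2)\le a$ and $\mathrm{KL}(\mathcal N_2\|\mathcal N_3)\le b$, then

$$
\mathrm{KL}(\mathcal N_1\|\mathcal N_3)\le\Phi(a,b):=a+b+\tfrac12[w_2(2a)-1][w_2(2b)-1],\tag{1}
$$

where $w_2(t)$ is the larger root of $x-\log x=1+t$. The bound is attained, and $\Phi(r,r)$ has order $r+r^2$.

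Inequality (1) involves neither the dimension nor a condition number. This suggests that the following problem might be solvable without restricting either.

> **The $(r,R)$-near neighbor problem.** Preprocess Gaussians $P_1,\dots,P_N$. Given a Gaussian $Q$ with $\mathrm{KL}(P_i\|Q)\le r$ for some $i$, return with probability at least $0.9$ an index $j$ with $\mathrm{KL}(P_j\|Q)\le R$.

We study the following question: *for which $r$ and $R$ can this problem be solved in high dimension with polynomial preprocessing and query time $N^{1-\Omega(1)}$?*

Replacing KL by a symmetric, scale-invariant distance loses exponentially. In any such distance, $\mathcal N(0,e^{-2r})$ and $\mathcal N(0,e^{2r})$ are equally far from $\mathcal N(0,1)$, while their divergences to it are about $r$ and $e^{2r}/2$. We instead route the data and the query to intermediate Gaussians, called *hubs*. A near pair meets, with sufficient probability, at a hub within divergence $O(r)$ of both, in the two directions that (1) requires.

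Our contributions are as follows.

1. For every $\rho>0$ we solve the problem with $R=\Phi(Kr,Kr)$, where $K=O(\rho^{-2})$, and query cost $N^\rho e^{O_\rho(1+r^2)}$. For every $\gamma\in(0,1]$ we solve it with $R=r+\gamma(r+r^2)$ and cost $N^{1-\Omega(\gamma)}e^{O(1+r^2)}$.
2. Under the Strong Exponential Time Hypothesis (SETH), no polynomial saving in $N$ is possible when $R-r=o(r+r^2)$. Thus, for $r=o(\sqrt{\log N})$, the threshold for $R-r$ is the order of $\Phi(r,r)$.
3. Under SETH, the limit $\sqrt{\log N}$ on the radius is optimal up to a power of $\log\log N$, even when $R$ may be any polynomial in $r$.

Section II discusses earlier work and Section III fixes notation. Section IV gives the construction and the theorems. Section V contains comparisons and applications, and Section VI concludes. Complete proofs are in the appendices.

## II. Related Work

KL divergence between Gaussians is a Bregman divergence. Bregman ball trees [6] have no worst-case sublinear guarantee. The structures in [7], [8] have guarantees, but with exponential dependence on the dimension. Exact Bregman queries can be rewritten as Euclidean ones [9], but this does not preserve approximation factors. Abdullah and Venkatasubramanian [10] proved lower bounds governed by the asymmetry of the divergence, and related the case of unbounded asymmetry to partial match. We know of no earlier result that determines the approximation achievable for unrestricted high-dimensional Gaussians.

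Our proofs use several existing ideas. The hash functions are those of Datar et al. [11] and Charikar [12]. Alternating hashing with recentering comes from data-dependent hashing [13]. Our first stage follows the approach of Kush, Nikolov and Tang [14], which hashes an embedding taken around a computed center. The embedding there is replaced by the Riemannian logarithm, whose use at a barycenter is familiar from Wang [15]. Our square-root features are modeled on the Mazur maps in [16].

The first lower bound starts from Rubinstein's theorem [17]. The second enumerates short certificates, an idea taken from [18].

## III. Notations

We first remove the means by the embedding of Calvo and Oller [19],

$$
\mathcal N(\mu,\Sigma)\longmapsto\begin{pmatrix}\Sigma+\mu\mu^\top&\mu\\ \mu^\top&1\end{pmatrix}.
$$

Block inversion shows that it turns KL divergence into

$$
D(X,Y)=\mathrm{KL}(\mathcal N(0,X)\|\mathcal N(0,Y)).
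$$

From now on, data points, queries and hubs are positive definite matrices. Since $D(Y,X)=D(X^{-1},Y^{-1})$, all our theorems also hold when the query is the first argument of KL.

The number $u=w_2(2r)-1$ satisfies $u\ge u-\log(1+u)=2r\ge u^2/(2+2u)$. Hence $2r\le u\le4r+2\sqrt r$, and

$$
2(r+r^2)\le\Phi(r,r)\le16(r+r^2).\tag{2}
$$

Norms and inner products of matrices are Frobenius unless marked otherwise. Table I lists the remaining notation.

**Table I. Notations**

| Notation | Description |
|---|---|
| $X_C,\ L_C(X)$ | $C^{-1/2}XC^{-1/2}$ and its matrix logarithm |
| $d_R(X,C)$ | the Riemannian distance $\lVert L_C(X)\rVert$ |
| $\Gamma$ | the largest $d_R$-distance between two data points |
| $B(X,C)$ | $2\log\det\frac{X+C}2-\log\det X-\log\det C$, twice the S-divergence [20] |
| $E_\pm(X)$ | for a given hub $C$, the span of the eigenvectors of $L_C(X)$ whose eigenvalue $t$ has $\pm t\ge2$ |
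| $\varphi(t),\ q(t)$ | $e^t-1-t$ and $\min(t^2,\lvert t\rvert)$ |
| $\psi_0(t),\ \psi_\pm(t)$ | $\tanh(t/2)$ and $\sqrt{\max(\pm t,2)}-\sqrt2$ |

For $r>0$ and $\rho\in(0,1/2]$, set

$$
\eta=\frac\rho{50},\qquad\theta=\frac\eta8,\qquad\tau=\frac{\min(1,\sqrt r)}8,\qquad B_0=\frac{2880\,r}{\theta^2},\qquad\Lambda=65B_0.
$$

Upper bounds count arithmetic operations on real numbers, with a symmetric eigendecomposition costing $O(n^3)$. A structure has *cost $T$* if, up to factors polynomial in $n$ and $\log N$, its expected query time is $T$, its expected space is $NT$, and its expected preprocessing time is $(1+\Gamma)NT$.

Only the preprocessing involves $\Gamma$. If the data matrices have eigenvalues in $[1/\kappa,\kappa]$, then $\Gamma\le2\sqrt{n+1}\log\kappa$, so $\Gamma$ is polynomial in the input length.

## IV. Dimension-free Search and Its Limits

### A. Core Lemma IV.1

Inequality (1) says that two Gaussians with a common hub are close. Our core lemma goes the other way: it finds common hubs for close pairs.

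**Lemma IV.1.** *There is a random tree of cost $O(1/\rho)$ whose leaves partition the data. Each leaf carries a hub, and each query is routed to at most one leaf.*

*Let $X$ be a data point and $Y$ a query with $D(X,Y)\le r$. Let $S^*$ be the leaf of $X$ and $C^*$ its hub. Let $\mathcal E$ be the event that $Y$ reaches $S^*$ and*

$$
D(X,C^*)\le\Lambda,\qquad D(C^*,Y)\le\Lambda.
$$

*Then*

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\,|S^*|^{-\rho}\big]\ge N^{-\rho}\exp\big(-O(\rho^{-5}(1+r^2))\big).\tag{3}
$$

*Proof.* See Appendix D. ∎

The argument has five steps. The first three define the tree.

**1) Sieving.** A *sieve of width $w$* acts on a set $S$ of data points. It uses a map $z_S$ that assigns Euclidean feature vectors to data points and queries.

With probability $\eta$ the sieve stops. Then $S$ is called a *cell*, and a uniformly random member of $S$ is its *pivot*. Otherwise the sieve draws a standard Gaussian vector $g$ and a uniform $U\in[0,1]$. It splits $S$ by the value of

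$$
\big\lfloor\langle g,z_S(\cdot)\rangle/w+U\big\rfloor
$$

and sieves the parts independently. A query follows the part with its own value, and is dropped if there is none.

**2) Finding a first hub.** Sieve the whole data set with

$$
w=\sqrt{6r+36r^2}/\eta,\qquad z_S=L_{C_S},
$$

where $C_S$ is the approximate median of $S$ constructed in Lemma B.2. Each cell takes its pivot as its hub.

**3) Moving the hub.** A cell with hub $C$ chooses uniformly among the six actions below.

| Action | Feature $A(Z)$ of a data point or query $Z$ | Update $H$ |
|---|---|---|
| stop | none; the cell becomes a leaf | none |
| bulk | $\psi_0(L_C(Z))$, scaled to norm $1$ | $\tau A'$ |
| tail $\pm$ | $\psi_\pm(L_C(Z))$, scaled to norm $1$ | $\pm\tau A'^2$ |
| guess $\pm$ | $vv^\top$, with $v$ a uniform unit vector in $E_\pm(Z)$ | $\pm\tau A'^2$ |

The feature is $0$ if the matrix or subspace is zero. Guesses are independent for all data points and the query.

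Unless it stops, the cell is sieved with width $1/8$, and these features stay fixed throughout the sieve. A resulting cell whose pivot has feature $A'$ receives the hub

$$
C'=C^{1/2}(I+H)C^{1/2}
$$

and repeats Step 3 with fresh randomness.

**4) Measuring progress.** We show that either both divergences through the hub are at most $\Lambda$, or some action can lower $B(X,C)$ by $\tau^2$. Guessing is needed because KL is asymmetric. A direction in which $X$ is very large must nearly lie in $E_+(Y)$, but the query does not know where in that space it lies.

**5) Multiplying the probabilities.** The losses from hashing telescope to $N^{-\rho}$ over all sieves together. For fixed $\rho$ there are $O(1+r)$ guesses, each in a space of dimension $O(r)$, and $O(1+r^2)$ other moves. This gives (3).

### B. Core Search Theorem

**Theorem IV.2.** *There are absolute constants $c_0,c_1>0$ such that the following holds for all $r>0$ and all collections of $N$ nondegenerate Gaussians of any common dimension.*

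*(a) For $\rho\in(0,1/2]$ and $K=c_0\rho^{-2}$, the $(r,\Phi(Kr,Kr))$-near neighbor problem has a structure of cost*

$$
N^\rho\exp\big(O(\rho^{-5}(1+r^2))\big).
$$

*(b) For $\gamma\in(0,1]$, the $(r,\,r+\gamma(r+r^2))$-near neighbor problem has a structure of cost*

$$
N^{1-c_1\gamma}\exp\big(O(1+r^2)\big).
$$

*Proof.* See Appendix E. ∎

For (a), inequality (1) shows that every data point close to the hub is a valid answer. For (b), it shows that the search inside a leaf is an inner product search among vectors of controlled length.

### C. Matching Lower Bounds

We use SETH for randomized algorithms: for every $\epsilon>0$ there is a $k$ such that $k$-SAT on $v$ variables has no bounded-error algorithm running in time $O(2^{(1-\epsilon)v})$.

In this subsection the inputs are rational and time is measured in the word RAM. The radii $r(N)\le R(N)$ are positive rationals with $O(\log N)$ bits, computable in polylogarithmic time. For $a\ge1$ and $\delta\in(0,1]$, a structure is *$(a,\delta)$-efficient* if its expected preprocessing time is $O((N\ell)^a)$ and its expected query time is $O(N^{1-\delta}\ell^a)$. Here $\ell$ bounds the bit length of one Gaussian.

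**Theorem IV.3.** *Assume SETH. For all $a$ and $\delta$ there is a $\gamma>0$ such that no $(a,\delta)$-efficient structure exists if, for all large $N$,*

$$
R\le r+\gamma(r+r^2).
$$

*Proof.* See Appendix F. ∎

For large $r$, the hard instances are the extremal Gaussians of (1), with the stretched axis of the first rotated against the compressed axis of the third.

**Theorem IV.4.** *Assume SETH. No structure is $(a,\delta)$-efficient, for any $a$ and $\delta$, if for all large $N$ we have $r\ge3$ and*

$$
r\ge\sqrt{\log N}\,\log\log N\,\log R.
$$

*Proof.* See Appendix G. ∎

**Remark IV.5.** The hypothesis of Theorem IV.4 holds for $r=\lceil\sqrt{\log N}(\log\log N)^3\rceil$ and every $R=r^{O(1)}$. At this radius, $\exp(r^{2-\epsilon})=N^{o(1)}$. So the factor $\exp(O(r^2))$ in Theorem IV.2 cannot be replaced by $\exp(O(r^{2-\epsilon}))$ for any $\epsilon>0$.

## V. Discussions and Applications

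### A. Comparison with Existing Results

The result of [1] concerns three Gaussians. Theorems IV.2 and IV.3 show that the same function governs search among any number of them. For $r\le1$ the answer is the Euclidean one: constant approximation factors are achievable. For $1\le r=o(\sqrt{\log N})$, the product term in (1) dominates, and the best factor $R/r$ has order $r$.

Unlike the bounds in [7], [8], ours are polynomial in the dimension. They are consistent with [10], because they restrict the search radius while allowing unbounded asymmetry. Theorem IV.4 shows where the problem becomes hard again.

The results have limits. The lower bounds are conditional, and a power of $\log\log N$ remains between the two bounds on the radius. The constants in the construction are far too large for direct use, and we have not analyzed rounding errors.

### B. Applications

**1) Out-of-distribution detection with many reference classes.** Let $P_1,\dots,P_N$ be Gaussian class models. Let $p$ be any distribution with a finite nonsingular covariance, and let $\bar p$ be the Gaussian with the same first two moments. Since Gaussian log-densities are quadratic,

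$$
\mathrm{KL}(p\|P_j)=\mathrm{KL}(p\|\bar p)+\mathrm{KL}(\bar p\|P_j).
$$

Query the structure with $\bar p$ as the first argument. If some class has $\mathrm{KL}(p\|P_i)\le r$, then with probability at least $0.9$ we find a class with $\mathrm{KL}(p\|P_j)\le r+R$. For fixed $r$ this takes time sublinear in the number of classes.

**2) Retrieval with an unknown radius.** Suppose $\Delta=\min_i\mathrm{KL}(P_i\|Q)$ is only known to lie in $[r_0,r_1]$. Build the structure of Theorem IV.2(a) at the radii $r_0,2r_0,4r_0,\dots$ up to $2r_1$, and return the best answer. With probability at least $0.9$, its divergence is $O_\rho(\Delta+\Delta^2)$.

## VI. Conclusion

For radii $r=o(\sqrt{\log N})$, near neighbor search among arbitrary Gaussians takes polynomially sublinear time when the permitted error is a constant fraction of $\Phi(r,r)$. Under SETH this fails when the fraction tends to zero, and it fails for every polynomial error at slightly larger radii. The sharp relaxed triangle inequality therefore gives the order of the best accuracy available to fast search.

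## Appendix A. Scalar and Matrix Inequalities

**Lemma A.1.** *For all real $s,t$:*

1. $q(t)\le3\varphi(t)$ *and* $q(s)\le4q(t)+4q(t-s)$;
2. $q(t)/5\le2\log\cosh(t/2)\le q(t)$;
3. $(\psi(t)-\psi(s))^2\le q(t-s)$ *for* $\psi\in\{\psi_0,\psi_+,\psi_-\}$;
4. $q(t)\le40\,(\psi_0(t)^2+\psi_+(t)^2+\psi_-(t)^2)$;
5. $\varphi(t)\le6q(t)+30\,\varphi((t-2)_+)$.

*Proof.*

1. The function $\varphi(t)/t^2=\int_0^1(1-u)e^{ut}du$ increases, so it is at least $1/e$ on $[-1,1]$. Convexity gives $\varphi(t)\ge|t|/e$ elsewhere. The second inequality follows from $|s|\le2\max(|t|,|t-s|)$ and $q(2u)\le4q(u)$.
2. The middle function is even and convex, with derivative $\psi_0$. For $t\ge0$ we have $0.46\min(t,1)\le\psi_0(t)\le\min(t/2,1)$. Integrate.
3. Each function is 1-Lipschitz. Also $|\sqrt u-\sqrt v|^2\le|u-v|$ and $|\psi_0(t)-\psi_0(s)|^2\le2\cdot|t-s|/2$.
4. For $|t|\le8$, we have $q(t)\le8\min(t^2,1)\le40\psi_0(t)^2$. For $\pm t\ge8$, we have $\psi_\pm(t)^2\ge|t|/4$.
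5. For $t\le1$, we have $\varphi\le q$. On $[1,3]$, we have $\varphi(t)/t\le\varphi(3)/3<6$. For $t\ge3$, we have $\varphi(t-2)\ge(1-2/e)e^{t-2}\ge e^t/30$. ∎

Fix a hub $C$ and matrices $X,Y$ with $D(X,Y)\le r$. Write the spectral decompositions

$$
L_C(X)=\sum_it_iu_iu_i^\top,\qquad L_C(Y)=\sum_js_jv_jv_j^\top,
$$

and put $\omega_{ij}=\langle u_i,v_j\rangle^2$. The matrix $(\omega_{ij})$ is doubly stochastic. Both $D$ and $B$ are invariant under simultaneous congruence of their arguments. Expanding the traces, as in [21], gives

$$
2D(X,Y)=\sum_{i,j}\omega_{ij}\varphi(t_i-s_j),\qquad B(X,C)=\sum_i2\log\cosh(t_i/2).\tag{4}
$$

By parts 1 and 3 of Lemma A.1, for each of the three functions $\psi$,

$$
\|\psi(L_C(X))-\psi(L_C(Y))\|^2=\sum_{i,j}\omega_{ij}(\psi(t_i)-\psi(s_j))^2\le\sum_{i,j}\omega_{ij}q(t_i-s_j)\le6r.\tag{5}
$$

Taking $C=Y$ in the last inequality and using $t^2\le q(t)+q(t)^2$ yields

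$$
d_R(X,Y)^2\le6r+36r^2.\tag{6}
$$

We also need three standard facts about the metric $d_R$.

**(R1)** For every $C$, we have $\|L_C(X)-L_C(Y)\|\le d_R(X,Y)$. This is the exponential metric increasing property [22, Ch. 6].

**(R2)** Let $G$ be symmetric, and let $C(t)=C^{1/2}e^{tG}C^{1/2}$ be the corresponding geodesic. The function $f(t)=\frac12d_R(X,C(t))^2$ satisfies

$$
f'(0)=-\langle L_C(X),G\rangle,\qquad f''(t)\le\big(1+d_R(X,C(t))\big)\|G\|^2.
$$

Indeed, the sectional curvatures lie in $[-1/2,0]$ [23]. The Hessian comparison theorem therefore bounds $f''$ by $u\coth(u)\|G\|^2$, with $u=d_R(X,C(t))/\sqrt2$, and $u\coth u\le1+u$.

**(R3)** If $A,A'$ are symmetric with norms at most $b$, then $d_R(e^A,e^{A'})\le e^b\|A-A'\|$. To see this, integrate along the segment from $A$ to $A'$, using

$$
e^{-A/2}\,(d\exp)_A[H]\,e^{-A/2}=\int_{-1/2}^{1/2}e^{uA}He^{-uA}\,du.
$$

## Appendix B. Lemmas B.1 and B.2 and Their Proofs

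**Lemma B.1.** *Consider a sieve of width $w$ on a set $S_0$, a point $X\in S_0$ and a query $Y$. Let some points of $S_0$ be designated good. Suppose that, whenever $X\in S\subseteq S_0$:*

*(i) $\|z_S(X)-z_S(Y)\|\le\eta w$;*

*(ii) if at least three quarters of the points of $S$ have features within $w$ of $z_S(X)$, then all those points are good.*

*Let $S'$ be the cell of $X$. Let $\mathcal G$ be the event that $Y$ reaches $S'$ and the pivot of $S'$ is good. Then*

$$
\mathbb E\big[\mathbf 1_{\mathcal G}|S'|^{-\rho}\big]\ge\tfrac\eta2|S_0|^{-\rho}.
$$

*Proof.* Let $V(S)$ be this expectation for a sieve started at $S$. We prove $V(S)\ge\frac\eta2|S|^{-\rho}$ by induction on $|S|$.

If the premise of (ii) holds, stopping at once contributes at least $\frac34\eta|S|^{-\rho}$. This includes the case $S=\{X\}$.

Otherwise, consider one split. Let $S_1$ be the part containing $X$, and let $\mathcal C$ be the event that $Y$ follows it. Two features $z,z'$ are separated with probability at most $\mathbb E|\langle g,z-z'\rangle|/w$. Hence (i) gives $\Pr(\mathcal C)\ge1-\eta$.

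Features at distance greater than $w$ are separated with probability at least $\Pr(|\mathcal N(0,1)|\ge1)>0.3$. More than a quarter of $S$ is that far from $X$, so $\mathbb E|S_1|\le0.925|S|$. Jensen's inequality, conditionally on $\mathcal C$, gives

$$
(1-\eta)\,\mathbb E\big[\mathbf 1_{\mathcal C}|S_1|^{-\rho}\big]\ge\frac{(1-\eta)\Pr(\mathcal C)^{1+\rho}}{(\mathbb E|S_1|)^\rho}\ge\frac{(1-\eta)^3}{0.925^\rho}|S|^{-\rho}\ge|S|^{-\rho}.
$$

The last step uses $\eta=\rho/50$. Put $p=(1-\eta)\Pr(\mathcal C,\ S_1=S)<1$. Applying the induction hypothesis when $S_1\ne S$, we obtain

$$
V(S)\ge pV(S)+\tfrac\eta2(1-p)|S|^{-\rho}.
$$

This proves the claim. ∎

**Lemma B.2.** *Let $w=\sqrt{6r+36r^2}/\eta$. For each set $S$ of data points, one can compute deterministically a matrix $C_S$ in time $O((1+\Gamma)|S|n^3)$, with the following property. If $D(X,Y)\le r$, then the features $z_S=L_{C_S}$ satisfy the hypotheses of Lemma B.1, where $X'$ is good when $d_R(X,X')\le e^{11}w$.*

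*Proof.* Put $\bar w=\max(w,1)$ and

$$
F(C)=\frac1{|S|}\sum_{X'\in S}\sqrt{\bar w^2+d_R(X',C)^2},\qquad G(C)=\frac1{|S|}\sum_{X'\in S}\frac{L_C(X')}{\sqrt{\bar w^2+\|L_C(X')\|^2}}.
$$

Start with $C$ equal to the first point of $S$. While $\|G(C)\|>1/4$, replace $C$ by $C^{1/2}e^{G(C)/2}C^{1/2}$.

By (R2), along the geodesic in direction $G=G(C)$, the function $F$ has initial derivative $-\|G\|^2$ and second derivative at most $2\|G\|^2$. Each step therefore lowers $F$ by at least $\|G\|^2/4>1/64$. Always $F\ge\bar w$, and initially $F\le\bar w+\Gamma$. So the loop ends within $64\Gamma$ steps. Let $C_S$ be its output.

Condition (i) follows from (R1) and (6).

Now assume the premise of (ii). Suppose that $\|z_S(X)\|=\lambda\bar w$ with $\lambda>10$, and let $e=z_S(X)/\|z_S(X)\|$. For a point with feature within $w$ of $z_S(X)$, the corresponding summand of $G$ has inner product with $e$ at least $(\lambda-1)/(\lambda+2)\ge3/4$. For every other point it is at least $-1$. Thus

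$$
\langle G(C_S),e\rangle\ge\tfrac9{16}-\tfrac14>\tfrac14,
$$

a contradiction. Hence $\|z_S(X)\|\le10\bar w$.

Let $X'$ have feature within $w$ of $z_S(X)$. If $w\ge1$, the triangle inequality through $C_S$ gives $d_R(X,X')\le21w$. If $w<1$, both features have norm at most $11$, and (R3) gives $d_R(X,X')\le e^{11}w$. ∎

## Appendix C. Lemmas C.1 and C.2 and Their Proofs

Fix $X,Y$ with $D(X,Y)\le r$, and use the spectral notation of Appendix A. Call a hub $C$ *settled* if both of the following hold:

- $B(X,C)<B_0$;
- for each sign, all unit vectors $u\in E_\pm(X)$ and $v\in E_\pm(Y)$ satisfy $\|u-v\|>\theta/6$.

Whenever $B(X,C)<B_0$, parts 1 and 2 of Lemma A.1 and (5) give

$$
\sum_iq(t_i)\le5B_0,\qquad\sum_jq(s_j)\le20B_0+24r\le21B_0.\tag{7}
$$

**Lemma C.1.** *A settled hub satisfies $D(X,C)\le\Lambda$ and $D(C,Y)\le\Lambda$.*

*Proof.* If a unit vector is within $\epsilon<1$ of a subspace, it is within $2\epsilon$ of a unit vector of that subspace. So each $u_i$ with $t_i\ge2$ is at distance at least $\theta/12$ from $E_+(Y)$. Equivalently,

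$$
\sum_{j:\,s_j<2}\omega_{ij}\ge\theta^2/144.
$$

For these pairs $(i,j)$ we have $\varphi(t_i-s_j)\ge\varphi(t_i-2)$. All terms of the first sum in (4) are nonnegative, so

$$
\sum_i\varphi((t_i-2)_+)\le288r/\theta^2=B_0/10.
$$

Likewise, each $v_j$ with $s_j\le-2$ satisfies $\sum_{i:\,t_i>-2}\omega_{ij}\ge\theta^2/144$. For these pairs $\varphi(t_i-s_j)\ge\varphi(-s_j-2)$, so

$$
\sum_j\varphi((-s_j-2)_+)\le B_0/10.
$$

Part 5 of Lemma A.1 and (7) now give

$$
2D(X,C)=\sum_i\varphi(t_i)\le33B_0,\qquad2D(C,Y)=\sum_j\varphi(-s_j)\le129B_0.
$$

Both divergences are at most $65B_0=\Lambda$. ∎

Put $\beta=(\theta/18)^{13B_0}$.

**Lemma C.2.** *If $C$ is not settled, some action other than stop has the following two properties.*

*(a) We have $\|A(X)-A(Y)\|\le\theta$. This holds surely if $B(X,C)\ge B_0$, and with probability at least $\beta$ otherwise.*

*(b) Every pivot feature $A'$ with $\|A'-A(X)\|\le1/8$ gives a hub $C'$ with $B(X,C')\le B(X,C)-\tau^2$.*

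*Proof.* Suppose first that $B(X,C)\ge B_0$. By parts 2 and 4 of Lemma A.1, one of the three functions $\psi$ satisfies

$$
\|\psi(L_C(X))\|^2\ge B_0/120=24r/\theta^2.\tag{8}
$$

Choose the corresponding bulk or tail action. By (5), $\psi(L_C(Y))$ is nonzero. The inequality

$$
\Big\|\frac z{\|z\|}-\frac{z'}{\|z'\|}\Big\|\le\frac{2\|z-z'\|}{\|z\|},
$$

together with (5) and (8), gives (a).

Suppose next that $B(X,C)<B_0$. For one sign there are unit vectors $u\in E_\pm(X)$ and $v\in E_\pm(Y)$ with $\|u-v\|\le\theta/6$. Choose the guess action with that sign.

By (7), the dimensions of the two spaces sum to at most $13B_0$. The unit sphere of $\mathbb R^m$ has an $\epsilon$-net of size at most $(3/\epsilon)^m$, so a cap of Euclidean radius $\epsilon\le1$ has measure at least $(\epsilon/3)^m$. Hence, with probability at least $\beta$, the two guesses are within $\theta/6$ of $u$ and $v$ respectively. They are then within $\theta/2$ of each other, and their outer products are within $\theta$. This gives (a).

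For (b), write $A=A(X)$ and

$$
J=\psi_0(L_C(X))=I-2(X_C+I)^{-1}.
$$

Every update has $\|H\|\le\tau\le1/8$. Use concavity of $\log\det$, and $-\log(1+h)\le-h+h^2$ for $h\ge-1/2$, to get

$$
\begin{aligned}
B(X,C')-B(X,C)&=2\log\frac{\det(X_C+I+H)}{\det(X_C+I)}-\log\det(I+H)\\
&\le-\langle J,H\rangle+\tau^2.
\end{aligned}
$$

It remains to show that $\langle J,H\rangle\ge2\tau^2$.

For the bulk action, $A=J/\|J\|$, and (8) gives $\|J\|\ge\sqrt r\ge8\tau$. Thus $\langle J,H\rangle\ge\frac78\tau\|J\|\ge2\tau^2$.

For a tail or guess action, $A$ is symmetric, has norm $1$, and has range in $E_\pm(X)$. Hence $\pm\langle J,A^2\rangle\ge\tanh1>3/4$. The operator norm of $J$ is at most $1$. The trace norm of

$$
A'^2-A^2=A'(A'-A)+(A'-A)A
$$

is at most $2\|A'-A\|\le1/4$. Therefore $\langle J,H\rangle\ge\tau/2\ge2\tau^2$. ∎

## Appendix D. Proof of Lemma IV.1

Suppose $X$ and $Y$ have both reached a cell $S$ with hub $C$. Let $W(S,C)$ be the conditional expectation of $\mathbf 1_{\mathcal E}|S^*|^{-\rho}$. Put $b=B(X,C)\ge0$ and $\alpha=\eta/12$. We claim that

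$$
W(S,C)\ge\tfrac16\,|S|^{-\rho}\,\alpha^{b/\tau^2}\,\beta^{\min(b,B_0)/\tau^2}.\tag{9}
$$

If $C$ is settled, the stop action has probability $1/6$, and Lemma C.1 gives (9).

In general we use induction on $\lfloor b/\tau^2\rfloor$. When $b<\tau^2$ the hub must be settled. Otherwise Lemma C.2(b), with $A'=A(X)$, would give a negative value of $B$.

Now let $C$ be unsettled. The action of Lemma C.2 is chosen with probability $1/6$. Condition on features for which $\|A(X)-A(Y)\|\le\theta=\eta/8$, and call a point good if its feature is within $1/8$ of $A(X)$. Lemma B.1 applies with $w=1/8$. Every good pivot lowers $B$ by at least $\tau^2$, so the induction hypothesis applies to the next cell.

If $b\ge B_0$, this gives

$$
W(S,C)\ge\tfrac16\cdot\tfrac\eta2|S|^{-\rho}\cdot\tfrac16\,\alpha^{b/\tau^2-1}\beta^{B_0/\tau^2}.
$$

If $b<B_0$, it gives

$$
W(S,C)\ge\tfrac16\,\beta\cdot\tfrac\eta2|S|^{-\rho}\cdot\tfrac16\,(\alpha\beta)^{b/\tau^2-1}.
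$$

In each case the right side equals that of (9). The claim follows.

Next apply Lemmas B.1 and B.2 to the first sieve. A good pivot $C$ there satisfies

$$
B(X,C)\le d_R(X,C)^2\le b_1:=e^{22}(6r+36r^2)/\eta^2.
$$

Combining this with (9),

$$
\mathbb E\big[\mathbf 1_{\mathcal E}|S^*|^{-\rho}\big]\ge N^{-\rho}\,\alpha^{1+b_1/\tau^2}\,(\theta/18)^{13B_0^2/\tau^2}.
$$

Here $b_1/\tau^2=O(\rho^{-2}(1+r^2))$ and $B_0^2/\tau^2=O(\rho^{-4}(1+r^2))$. Both $\log(1/\alpha)$ and $\log(18/\theta)$ are $O(1/\rho)$. This proves (3).

Finally, we bound the cost. Each sieve stops with probability $\eta$ at every node, and each cell becomes a leaf with probability $1/6$. So the path of any data point or query has expected length $O(1/\rho)$. Each node stores $O(n^2)$ numbers and a sorted list of its children. Passing through a node takes time $O(n^3+\log N)$. By Lemma B.2, computing a median adds $O((1+\Gamma)n^3)$ preprocessing time per data point at the node. ∎

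## Appendix E. Proof of Theorem IV.2

In each leaf, discard the points $X'$ with $D(X',C^*)>\Lambda$. Let $X$ be a data point with $D(X,Y)\le r$. On the event $\mathcal E$, it is not discarded.

**Part (a).** Take $K=\Lambda/r$, which is an absolute constant times $\rho^{-2}$. Keep one remaining point in each nonempty leaf. On $\mathcal E$, the point $X'$ kept in the query's leaf satisfies $D(X',Y)\le\Phi(\Lambda,\Lambda)$ by (1).

Let $p$ be the lower bound in (3). Since $|S^*|\ge1$, we have $\Pr(\mathcal E)\ge p$. Build $\lceil3/p\rceil$ independent trees and test the candidate from each. The failure probability is at most $e^{-3}<0.1$.

**Part (b).** Use the tree with $\rho=1/2$. A query that reaches a leaf with hub $C$ abandons it if $D(C,Y)>\Lambda$. Otherwise we use the identity

$$
D(X',Y)=D(X',C)+D(C,Y)+\tfrac12\langle X'_C-I,\ Y_C^{-1}-I\rangle.\tag{10}
$$

For any $Z$, we have $D(I,Z^{-1})=D(Z,I)$. Applying (1) and (10) to the triple $(Z,I,Z^{-1})$ gives $\|Z-I\|\le w_2(2D(Z,I))-1$. Taking $Z=X'_C$ and $Z=Y_C^{-1}$ shows that the vectors

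$$
\Big(\frac{X'_C-I}{\sqrt2},\ \frac{D(X',C)}{\sqrt\Lambda},\ \sqrt\Lambda\Big),\qquad-\Big(\frac{Y_C^{-1}-I}{\sqrt2},\ \sqrt\Lambda,\ \frac{D(C,Y)}{\sqrt\Lambda}\Big)
$$

have squared norms at most $\Phi(\Lambda,\Lambda)$. By (10), their inner product is $-D(X',Y)$.

As in [24], append one coordinate for data vectors and another for query vectors, so that all squared norms equal $\nu=2\Phi(\Lambda,\Lambda)$. A random hyperplane through the origin then puts the two vectors on the same side with probability [12]

$$
\frac12-\frac1\pi\arcsin\frac{D(X',Y)}\nu.
$$

Let $p_1$ and $p_2$ be the values of this probability at divergences $r$ and $R=r+\gamma(r+r^2)$. By (2), $R\le\nu/2$ and $\nu=O(r+r^2)$. Hence $1/3\le p_2<p_1\le1/2$, and $p_1-p_2\ge(R-r)/(\pi\nu)=\Omega(\gamma)$. It follows that

$$
\log p_1/\log p_2\le1-c_1\gamma
$$

for an absolute constant $c_1\in(0,1/2]$.

In a leaf that had $m$ points before discarding, group the remaining points by their signs on $k=\lceil\log m/\log(1/p_2)\rceil$ independent hyperplanes. The query scans its own group until it finds a valid answer. The expected number of invalid points in that group is at most $mp_2^k\le1$.

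On $\mathcal E$, the group contains $X$ with conditional probability at least

$$
p_1^k\ge\tfrac13|S^*|^{-(1-c_1\gamma)}\ge\tfrac13|S^*|^{-1/2}N^{-(1/2-c_1\gamma)}.
$$

By (3), one tree succeeds with probability at least $N^{-(1-c_1\gamma)}e^{-O(1+r^2)}$. Independent repetition, as in part (a), completes the proof. ∎

## Appendix F. Proof of Theorem IV.3

We use two published consequences of SETH. Both concern two lists of $M$ binary vectors of dimension $d\le c\log M$, and both hold for randomized algorithms under the form of SETH stated above.

- **Closest pair** [17, Theorem 1.1]. For every $\delta'>0$ there are $c,\epsilon>0$ such that approximating the least Hamming distance between the lists within a factor $1+\epsilon$ cannot be done in time $o(M^{2-\delta'})$.
- **Orthogonal vectors** [25]. For every $\delta'>0$ there is a $c$ such that deciding whether some pair from the two lists is orthogonal cannot be done in time $o(M^{2-\delta'})$.

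**Batching.** Suppose an $(a,\delta)$-efficient structure exists. Consider $M$ data Gaussians and $M^{1+o(1)}$ queries, all of polylogarithmic bit length. Split the data into groups of size $N=\lceil M^{1/(2a)}\rceil$, padding with repetitions. Preprocess each group and put every query to every group.

This takes expected time $M^{2-\delta/(2a)+o(1)}$. Stop after ten times that bound. With $\delta'=\delta/(3a)$, the time is $o(M^{2-\delta'})$, even after $O(\log M)$ repetitions. Any one designated query to a designated group that satisfies the promise is answered correctly with probability at least $0.8$.

**The reduction.** Take $c,\epsilon$ from the closest pair theorem for this $\delta'$. Write the vectors with entries $\pm1$, and let $d_H$ denote Hamming distance. Choose a constant $\beta_0>0$ so small that a Hamming ball of radius $\beta_0d$ has at most $\sqrt M$ points. Enumerating these balls finds the closest pair in time $M^{3/2+o(1)}$ if its distance is below $\beta_0d$.

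Otherwise, run the following batch for each integer $t\in[\beta_0d,d]$, and output the closest of all returned pairs. It suffices to consider the run in which $t$ is the true minimum distance.

*Case $r\le\gamma^{-1/2}$.* Use $P_x=\mathcal N(x,\frac t{2r}I)$ and $Q_y=\mathcal N(y,\frac t{2r}I)$. Their divergence is $r\,d_H(x,y)/t$. The closest pair satisfies the promise, and a valid answer has

$$
d_H(x,y)\le tR/r\le(1+\gamma+\sqrt\gamma)\,t.
$$

*Case $r>\gamma^{-1/2}$.* Let $z_t\in\{\pm1\}^d$ have exactly $t$ positive entries. Define the unit vectors

$$
u=(x,\mathbf 1)/\sqrt{2d},\qquad v=(y,z_t)/\sqrt{2d}.
$$

Then $\langle u,v\rangle=(t-d_H(x,y))/d$. Use the rational matrices $X=I+ruu^\top$ and $Y=(I+rvv^\top)^{-1}$. By (10) with $C=I$,

$$
D(X,Y)=r-\log(1+r)+\frac{r^2}2\Big(\frac{d_H(x,y)-t}d\Big)^2.
$$

The closest pair again satisfies the promise. For $\gamma\le1$ we have $R/r^2\le3\sqrt\gamma$, so a valid answer has

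$$
d_H(x,y)-t\le\sqrt6\,\gamma^{1/4}d\le\sqrt6\,\gamma^{1/4}\,t/\beta_0.
$$

For sufficiently small $\gamma$, depending only on $a$ and $\delta$, both cases give a $(1+\epsilon)$-approximation. This contradicts the closest pair theorem. ∎

## Appendix G. Proof of Theorem IV.4

Suppose an $(a,\delta)$-efficient structure exists, and define $\delta'$ and $N$ as in Appendix F. Take a hard instance of orthogonal vectors for $\delta'$, with entries in $\{0,1\}$. After padding with zeros, its dimension is $d=\Theta(\log N)$. Put

$$
\lambda=(\log\log N)^{3/4},\qquad m=\lceil\sqrt d/\lambda\rceil,\qquad k=\lceil\lambda\sqrt d\rceil.
$$

Pad again to length $mk$. Arrange a vector $x$ of the first list as a $k\times m$ matrix $V_x$. Arrange a vector $y$ of the second list in the same way, and call its transpose $U_y$. Then

$$
\langle x,y\rangle=\operatorname{Tr}(U_yV_x).
$$

So $x$ and $y$ are orthogonal exactly when $U_yV_x=Z$ for some $Z\in\{0,\dots,k\}^{m\times m}$ with zero diagonal. The number of such $Z$ is at most

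$$
(k+1)^{m^2}=\exp\big(O(\log N/\sqrt{\log\log N})\big)=M^{o(1)}.
$$

We test this matrix identity with Gaussians. Let $\sigma=R^2$. The hypothesis gives $R\ge r\ge\sqrt{\log N}\log\log N$, so $\sigma\ge mk$ for large $N$. Define two laws for $(\xi,\zeta,\chi)\in\mathbb R^m\times\mathbb R^k\times\mathbb R^m$ by their successive conditional distributions:

| | $\xi$ | $\zeta$ given $\xi$ | $\chi$ given $\xi,\zeta$ |
|---|---|---|---|
| data $P_x$ | $\mathcal N(0,I)$ | $\mathcal N(V_x\xi,\sigma^{-2}I)$ | $\mathcal N(0,\sigma^{-1}I)$ |
| query $Q_{y,Z}$ | $\mathcal N(0,I)$ | $\mathcal N(0,\sigma I)$ | $\mathcal N(U_y\zeta-Z\xi,\sigma^{-1}I)$ |

Both are nondegenerate centered Gaussians whose covariances are rational and have polylogarithmic bit length. The chain rule gives

$$
2\,\mathrm{KL}(P_x\|Q_{y,Z})=k(\sigma^{-3}-1+3\log\sigma)+\frac{\|V_x\|^2+\|U_y\|^2}\sigma+\sigma\|U_yV_x-Z\|^2.
$$

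If $U_yV_x=Z$, the divergence is at most $1+3k\log R$. Since $k=o(\sqrt{\log N}\log\log N)$, this is at most $r$ for large $N$. If $U_yV_x\ne Z$, the difference is a nonzero integer matrix, so the divergence is at least $\sigma/2>R$.

Batch all the queries $Q_{y,Z}$, and check every returned pair for orthogonality. If an orthogonal pair exists, its query satisfies the promise, and every valid answer to that query is an orthogonal pair. This decides the instance with probability at least $0.8$ in time $o(M^{2-\delta'})$, contradicting SETH. ∎
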